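\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\sfG}{\mathsf{G}}
\newcommand{\sfF}{\mathsf{F}}
\newcommand{\Lip}{\mathsf{Lip}}
\newcommand{\osLip}{\mathsf{osLip}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cmp}{\mathsf{cmp}}
\newcommand{\pair}[2]{\llbracket #1\,;#2\rrbracket}

\begin{document}

\title{Sampled-data Systems with a Contractive Reduced Model:
A Short Proof of Exponential Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a theorem of Chen, Bullo, and Dall'Anese on a
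continuous-time (CT) plant driven, through a zero-order hold, by a
discrete-time (DT) system that performs $n$ iterations of a map every $T$
time units. The theorem assumes that the plant and the map are uniformly
Lipschitz, that the map is a uniform contraction in the DT state, and that
the \emph{reduced model} (the plant in feedback with the fixed point of the
map) is strongly contracting. It concludes global exponential stability for
every $n\geq1$ and every $T$ below an explicit threshold $T(n)$.

We give a short, self-contained proof under the same assumptions. The largest
of three scaled norms, those of the CT state, the DT state, and the
fixed-point residual, shrinks by a fixed factor in each sampling period. This
fact replaces the gain matrix, the Schur test, and the Perron-weighted norm of
the original proof. It also removes one of the two constants in the formula
for $T(n)$, which enlarges the threshold whenever it is finite.
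\end{abstract}

\section{Introduction}

This paper is concerned with a feedback loop between a continuous-time (CT)
plant $\dot x=f(x,z)$ and a discrete-time (DT) algorithm. Every $T$ time
units, the algorithm reads $x$, applies a contraction $\sfG(x,\cdot)$ to its
own state $z$ a total of $n$ times, and holds the result. Replacing $z$ by the
fixed point $z^*(x)$ of the contraction gives the \emph{reduced model} (RM).
Chen, Bullo, and Dall'Anese~\cite[Theorem~3.6]{CBD} proved that, if $f$ and
$\sfG$ are Lipschitz and the RM is strongly contracting, then the loop is
globally exponentially stable (GES) for all $n$ and all $T$ below an explicit
threshold $T(n)$. We have two goals: \emph{(i)}~to prove this theorem,
threshold included, by the direct argument summarized in
Fig.~\ref{fig:overview}; and \emph{(ii)}~to explain what the threshold
measures.

\begin{figure}[t]
\centering
\framebox{\small
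\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
\textsf{Bound on} & \textsf{at a sample} & \textsf{during hold}
 & \textsf{after update}\\ \hline
residual $R$ & $qv$ & $\theta v$ & $q\theta v$\\
CT state $\|x\|$ & $v$ & $v$ & $\nu v$\\
DT state $|z|$ & $v$ & $v$ & $\lambda v$
\end{tabular}}
\caption{One sampling period, starting from
$v=\max\{\|x\|,|z|,R/q\}$, where $q$ is the contraction factor of $n$
iterations. Each row is obtained from the one above it. The number $\nu$ is a
weighted average of $\theta$ and $1$, and $\lambda$ is a weighted average of
$\nu$ and $1$. Hence $\theta<1$ gives $\theta<\nu<\lambda<1$.}
\label{fig:overview}
\end{figure}

\emph{Motivations}. The loop models optimization-based controllers whose
solver is stopped early, notably real-time model predictive control
(MPC)~\cite{DBS}. In that setting, the theorem says how fast one must sample
for even one solver iteration per sample to suffice. In~\cite{CBD}, the
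threshold comes out of a determinant after two cancellations. A direct proof
shows where it comes from and supplies an explicit Lyapunov function.

\emph{Connections to the literature}. The only proof of the theorem that we
know is the original one~\cite[Sec.~V-E]{CBD}. It bounds the norms of $x$ and
$z-z^*(x)$ by a $2\times2$ positive linear recursion and shows that the gain
matrix is Schur stable. The stochastic extension in~\cite{LBD} also works with
a Schur comparison matrix. From~\cite{CBD} we take the two estimates on a hold
interval: one bounds the displacement of the plant, and the other treats the
plant as a perturbed RM.

Earlier, and under different assumptions, Zanelli, Tran-Dinh, and
Diehl~\cite{ZTD} proved local stability of plant--optimizer loops under fast
sampling. They construct an invariant set by bounding the plant state and the
solver error, and then analyze a $2\times2$ positive system. The sublevel sets
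of our function resemble their invariant set, with an added bound on $z$.
Single-iteration MPC is also shown to be stabilizing in~\cite{FE}, for relaxed
barrier formulations. Related time-scale separation results appear
in~\cite{CBSNC,DCN}.

Our tools are classical. Lyapunov functions in the form of a weighted maximum
come from small-gain theory~\cite{JMW}. Errors that grow between samples and
contract at samples are central to networked control~\cite{NT}. Bounding the
distance to a fixed point by the residual is part of the contraction
principle; see, e.g.,~\cite{Palais}.

\emph{Contributions}. Under the assumptions of~\cite[Theorem~3.6]{CBD}, we
make two contributions.

\noindent\emph{(a)} We prove that theorem in three short steps, using the
triangle inequality and one Gr\"onwall-type lemma, whose proof is included.
The observation behind the proof is that, once the norm on $z$ is rescaled, an
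iteration leaves $z$ no larger than a weighted average of the sizes of $x$ and
$z$. A single number therefore bounds both states, and hence the velocity of
the plant at a sample. Stability reduces to one scalar inequality, $\theta<1$.

\noindent\emph{(b)} The inequality $\theta<1$ is the condition of~\cite{CBD}
with its constant $C_2(n)$ deleted. A few more lines give a threshold that
does not involve the one-sided Lipschitz constant of the plant, and an
extension to aperiodic sampling.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:main} states
the model and the results. Section~\ref{sec:mpc} specializes them to MPC. All
proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusions}
gives closing comments.

\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Notation and definitions}

We fix arbitrary norms $\|\cdot\|$ on $\real^{n_x}$ and $\|\cdot\|_\cZ$ on
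$\real^{n_z}$, and a weak pairing $\pair{\cdot}{\cdot}$ compatible with
$\|\cdot\|$; see~\cite{DJB,Bullo}. The inner product is an example for the
Euclidean norm. We use only the following defining properties, valid for all
vectors $p,u,w$ and all $s\geq0$:
\begin{equation}\label{eq:pairing}
\begin{gathered}
\pair{u+sp}{w}\leq\pair{u}{w}+s\pair{p}{w},\\
\pair{u}{w}\leq\|u\|\,\|w\|,\qquad \pair{w}{w}=\|w\|^2 .
\end{gathered}
\end{equation}
For a vector field $\sfF$, the notation $\osLip(\sfF)\leq c$ means that
$\pair{\sfF(x)-\sfF(\bar x)}{x-\bar x}\leq c\|x-\bar x\|^2$ for all $x,\bar x$
in its domain. We also set
\[
h(t,c):=\int_0^t\e^{cs}\,ds=
\begin{cases}(\e^{ct}-1)/c,&c\neq0,\\ t,&c=0,\end{cases}
\]
which is strictly increasing in $t$.

\subsection{Contractivity and stability of dynamical systems}

\begin{definition}[Strong contraction]
A vector field $\sfF$ is strongly (infinitesimally) contracting with rate
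$\zeta>0$ if $\osLip(\sfF)\leq-\zeta$. \hfill$\Box$
\end{definition}

\begin{definition}[Exponential stability]
The origin is GES for a system with state $y$ if there are $r,\alpha>0$ such
that all solutions obey $\|y(t)\|\leq r\e^{-\alpha t}\|y(0)\|$ for $t\geq0$.
\hfill$\Box$
\end{definition}

In finite dimension, changing the norm on $y$ changes only $r$, so it is
enough to verify GES in one norm.

\section{Interconnection of a Continuous-time System and a Discrete-time
System}\label{sec:main}

\subsection{Model setup and assumptions}

Let $\cX\subseteq\real^{n_x}$ and $\cZ\subseteq\real^{n_z}$ be convex sets
containing the origin. Let $f:\cX\times\cZ\to\real^{n_x}$ and
$\sfG:\cX\times\cZ\to\cZ$ satisfy $f(0,0)=0$ and $\sfG(0,0)=0$, and write
$\sfG^n(x,\cdot)$ for the $n$-th iterate of $\sfG(x,\cdot)$. Given $T>0$ and
an integer $n\geq1$, the system of~\cite{CBD} is
\begin{subequations}\label{eq:system}
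\begin{align}
\dot x(t)&=f(x(t),z(t)),\\
z(t)&=z_k,\qquad t\in[kT,(k+1)T),\\
z_{k+1}&=\sfG^n\big(x((k+1)T),z_k\big),
\end{align}
\end{subequations}
for $k=0,1,\dots$. Its state is $y=(x,z)$, and $y(0)\in\cX\times\cZ$ is
arbitrary. As in~\cite{CBD}, the set $\cX\times\cZ$ is taken to be forward
invariant. The inequalities below are required on all of this set.

\begin{assumption}[Lipschitz CT dynamics]\label{as:f}
There are $a\geq0$, $b>0$, and $\xi\in\real$ such that
$\osLip(f(\cdot,z))\leq\xi$ for every $z$, and
\[
\|f(x,z)-f(\bar x,\bar z)\|\leq a\|x-\bar x\|+b\|z-\bar z\|_\cZ .
\tag*{$\Box$}
\]
\end{assumption}

\begin{assumption}[Contractive DT dynamics]\label{as:G}
There are $g>0$ and $\rho\in(0,1)$ such that
\[
\|\sfG(x,z)-\sfG(\bar x,\bar z)\|_\cZ
\leq g\|x-\bar x\|+\rho\|z-\bar z\|_\cZ .
\tag*{$\Box$}
\]
\end{assumption}

The constants need not be minimal. The choices made in~\cite{CBD} are
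$a=\Lip_x(f)$, $b=\Lip_z(f)$, $g=\Lip_x(\sfG)$, and $\rho=\Lip_z(\sfG)$.

\subsection{The reduced model}

Let $z^*(x)\in\cZ$ be the unique fixed point of $\sfG(x,\cdot)$. Its existence
is part of the setting of~\cite{CBD}, and is automatic when $\cZ$ is closed.
The RM is
\[
\dot x=\sfF(x):=f(x,z^*(x)).
\]
Since $z^*(0)=0$, we have $\sfF(0)=0$.

\begin{assumption}[Contractive RM]\label{as:RM}
There is $\zeta>0$ such that $\osLip(\sfF)\leq-\zeta$. \hfill$\Box$
\end{assumption}

\subsection{Main results}

Define two constants and a rescaled norm on the DT state by
\[
q:=\rho^n,\qquad \kappa:=\frac{bg}{1-\rho},\qquad
|z|:=\frac{1-\rho}{g}\,\|z\|_\cZ ,
\]
and let $\|y\|_\cmp:=\max\{\|x\|,|z|\}$. The scaled \emph{residual} and the
Lyapunov function are
\begin{align}
R(x,z)&:=\frac{\kappa}{\zeta(1-\rho)}\,|z-\sfG(x,z)|,\label{eq:R}\\
V(x,z)&:=\max\big\{\|x\|,\ |z|,\ R(x,z)/q\big\}.\label{eq:V}
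\end{align}

\begin{theorem}[Stability from contractivity of the RM]\label{thm:main}
Let Assumptions~\ref{as:f}--\ref{as:RM} hold, and let $n\geq1$ and $T>0$
satisfy
\begin{equation}\label{eq:theta}
\theta:=q+\frac{\kappa(a+\kappa)}{\zeta}\,h(T,\xi)<1 .
\end{equation}
Then the origin is GES for~\eqref{eq:system}. More precisely, every solution
satisfies
\begin{equation}\label{eq:bound}
\|y(t)\|_\cmp\leq K\lambda^{\lfloor t/T\rfloor}\|y(0)\|_\cmp,\qquad t\geq0,
\end{equation}
where $K:=\max\{1,\,2\kappa/(q\zeta(1-\rho))\}$ and
\[
\lambda:=1-(1-q)(1-\theta)(1-\e^{-\zeta T})\in(0,1).
\tag*{$\Box$}
\]
\end{theorem}

The proof is in Section~\ref{sec:proof-main}. The theorem of Chen, Bullo, and
Dall'Anese is a special case.

\begin{corollary}[{\cite[Theorem~3.6]{CBD}}]\label{cor:CBD}
Let Assumptions~\ref{as:f}--\ref{as:RM} hold, and set
$C_1:=\kappa(a+\kappa)$ and $C_2(n):=\kappa\rho^n$. For every $n\geq1$, the
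origin is GES for~\eqref{eq:system} whenever $0<T<T(n)$, where
\begin{equation}\label{eq:Tn}
T(n):=\begin{cases}
\dfrac1\xi\log\Big(1+\dfrac{\xi(1-\rho^n)}{C_2(n)+C_1/\zeta}\Big),
 &\xi\neq0,\\[2ex]
\dfrac{1-\rho^n}{C_2(n)+C_1/\zeta},&\xi=0.
\end{cases}
\end{equation}
This threshold is positive. It is read as $+\infty$ when the argument of the
logarithm is not positive. \hfill$\Box$
\end{corollary}

Three remarks relate these statements to~\cite{CBD}.

\begin{remark}[Meaning of the threshold]
On the sphere $\|x\|=v$, the RM can absorb any perturbation of its vector
field smaller than $\zeta v$. The scaling in~\eqref{eq:R} makes $\zeta R$ a
bound on the actual perturbation. The error left by the last update uses at
most a fraction $q$ of the margin $\zeta v$. The motion of the plant during
the hold uses at most a further fraction $C_1h(T,\xi)/\zeta$.
Condition~\eqref{eq:theta} asks that the two fractions sum to less than one.
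\hfill$\Box$
\end{remark}

\begin{remark}[Comparison with the gain-matrix proof]
We keep the comparison estimate~\cite[Lemma~5.4]{CBD} and apply it in the same
two ways. Three one-line facts about $R$ stand in for the Lipschitz lemmas on
$\sfG^n$ and $z^*$. The rest of the original proof is not needed: the gain
matrix, the $2\times2$ Schur criterion, the trace and determinant
computations, the Perron weights, the passage between $z$ and $z-z^*(x)$, and
the separate intersample bound.

Theorem~\ref{thm:main} cannot be obtained by choosing another norm for that
matrix. The computation in~\cite[Sec.~V-E]{CBD} shows that the matrix is Schur
stable exactly when $T<T(n)$. Condition~\eqref{eq:theta} gives the
threshold~\eqref{eq:Tn} with $C_2(n)$ replaced by $0$, which is strictly
larger whenever $T(n)$ is finite. \hfill$\Box$
\end{remark}

\begin{remark}[Transient bound]
The constants in~\eqref{eq:bound} are not optimized. Separately from its
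theorem, \cite[Remark~8]{CBD} records a decay rate for $T<T(n)$ in terms of
the spectral radius of the gain matrix. That rate can be faster than ours, and
we do not rederive it. \hfill$\Box$
\end{remark}

The proof adapts to two further situations, neither of which is needed for
Corollary~\ref{cor:CBD}.

\begin{proposition}[Two variants]\label{prop:variants}
Let Assumptions~\ref{as:f}--\ref{as:RM} hold.
\begin{itemize}
\item[\emph{(i)}] Theorem~\ref{thm:main} remains true with $T$ in place of
$h(T,\xi)$ in~\eqref{eq:theta}. Thus $0<T<(1-\rho^n)\zeta/C_1$ implies GES,
whatever the value of $\xi$.
\item[\emph{(ii)}] Suppose that~\eqref{eq:theta} holds. Replace the sampling
times $kT$ by any sequence $0=t_0<t_1<\cdots$ with $t_k\to\infty$ and
$t_{k+1}-t_k\leq T$. Then every solution that stays in $\cX\times\cZ$
satisfies $\|y(t)\|_\cmp\leq K\e^{-\alpha(t-T)}\|y(0)\|_\cmp$, where
$\alpha:=(1-\lambda)/T$. \hfill$\Box$
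\end{itemize}
\end{proposition}

\section{Application to Model Predictive Control}\label{sec:mpc}

In the unconstrained MPC scheme of~\cite[Sec.~IV]{CBD}, the plant is
$\dot x=Ax+B\Pi_1z$, where $z$ is a sequence of planned inputs and $\Pi_1$
selects the first one. The solver takes gradient steps
$\sfG(x,z)=z-\eta\nabla_z\Phi(x,z)$ on a cost $\Phi$. Let $\|\cdot\|_\cZ$ be
the Euclidean norm. Suppose that $\Phi$ is $\mu$-strongly convex in $z$, and
that $\nabla_z\Phi$ vanishes at the origin, is $\ell$-Lipschitz in $z$, and is
$\ell_x$-Lipschitz in $x$. We take $B\neq0$, $\ell_x>0$, and
$0<\eta<2\mu/\ell^2$.

Assumptions~\ref{as:f} and~\ref{as:G} then hold with the induced norms
$a=\xi=\|A\|$ and $b=\|B\Pi_1\|$, with $g=\eta\ell_x$, and with any
$\rho\in(0,1)$ such that $\rho^2\geq1-2\eta\mu+\eta^2\ell^2$. If the RM is
strongly contracting with rate $\zeta$,
Proposition~\ref{prop:variants}\emph{(i)} shows that one gradient step per
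sample gives GES for
\[
0<T<\frac{(1-\rho)\,\zeta}{\kappa\,(\|A\|+\kappa)},\qquad
\kappa=\frac{\eta\,\ell_x\|B\Pi_1\|}{1-\rho}.
\]
Here $R$ is a constant multiple of $\|\nabla_z\Phi(x,z)\|_2$. The function $V$
can therefore be evaluated online without solving the MPC problem.

\section{Proofs}\label{sec:proofs}

\subsection{Useful lemmas}

The first lemma is the classical estimate for one-sided Lipschitz dynamics. It
goes back to Dahlquist~\cite{Dahlquist}; see~\cite{DJB,Bullo} for weak
pairings. We derive it from~\eqref{eq:pairing}.

\begin{lemma}[Comparison]\label{lem:comparison}
Let $c\in\real$ and $d\geq0$, and let $w:[0,T]\to\real^{n_x}$ be continuously
differentiable. Suppose that, at each time, $\dot w=p+u$ with
$\pair{p}{w}\leq c\|w\|^2$ and $\|u\|\leq d$. Then
\[
\|w(t)\|\leq\e^{ct}\|w(0)\|+d\,h(t,c),\qquad t\in[0,T].
\tag*{$\Box$}
\]
\end{lemma}

\begin{IEEEproof}
The function $\varphi:=\|w\|$ is Lipschitz. It suffices to show that
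$\dot\varphi\leq c\varphi+d$ at each $t\in(0,T)$ where $\dot\varphi$ exists,
since we can then multiply by $\e^{-ct}$ and integrate. If $\varphi(t)=0$,
then $t$ is a minimum and $\dot\varphi(t)=0\leq d$. Otherwise, for $s>0$,
\eqref{eq:pairing} gives at time $t$
\[
\varphi^2\leq\pair{w-sp}{w}+s\pair{p}{w}
\leq\|w-sp\|\,\varphi+sc\varphi^2 .
\]
Since $w(t)-sp(t)=w(t-s)+su(t)+o(s)$, dividing by $\varphi(t)$ yields
$\varphi(t)\leq\varphi(t-s)+s(c\varphi(t)+d)+o(s)$. Let $s\to0^+$.
\end{IEEEproof}

In the rescaled norm, the Lipschitz bounds read
\begin{align}
\|f(x,z)-f(\bar x,\bar z)\|&\leq a\|x-\bar x\|+\kappa|z-\bar z|,
\label{eq:Lf}\\
|\sfG(x,z)-\sfG(\bar x,\bar z)|&\leq(1-\rho)\|x-\bar x\|+\rho|z-\bar z|.
\label{eq:LG}
\end{align}
Taking $(\bar x,\bar z)=(0,0)$ in~\eqref{eq:LG} gives the averaging property
\begin{equation}\label{eq:average}
|\sfG(x,z)|\leq(1-\rho)\|x\|+\rho|z| .
\end{equation}

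\begin{lemma}[Residual]\label{lem:residual}
Under Assumptions~\ref{as:f}--\ref{as:RM}, for all $x,\bar x\in\cX$ and
$z\in\cZ$,
\begin{subequations}
\begin{align}
R(x,z)&\leq R(\bar x,z)+(\kappa/\zeta)\|x-\bar x\|,\label{eq:Rmove}\\
R(x,\sfG(x,z))&\leq\rho\,R(x,z),\label{eq:Riter}\\
\|f(x,z)-\sfF(x)\|&\leq\zeta R(x,z).\label{eq:Rpert}
\end{align}
\end{subequations}
\end{lemma}

\begin{IEEEproof}
The first bound follows from~\eqref{eq:LG} with $\bar z=z$. The second
is~\eqref{eq:LG} with $(\bar x,\bar z)=(x,\sfG(x,z))$. For the third,
$|z-z^*(x)|\leq|z-\sfG(x,z)|+\rho|z-z^*(x)|$ gives
$\kappa|z-z^*(x)|\leq\zeta R(x,z)$, and~\eqref{eq:Lf} applies.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

Consider one sampling period, shifted to $[0,T]$. Let $(x_0,z_0)$ be the state
at its start and put $v:=V(x_0,z_0)$, so that
\[
\|x_0\|\leq v,\qquad |z_0|\leq v,\qquad R(x_0,z_0)\leq qv .
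\]
On this interval $\dot x=f(x,z_0)$. The next state is $x_1:=x(T)$,
$z_1:=\sfG^n(x_1,z_0)$.

\emph{Step 1: the residual.} By~\eqref{eq:Lf},
$\|f(x_0,z_0)\|\leq(a+\kappa)v$. Apply Lemma~\ref{lem:comparison} with
$w=x-x_0$, $p=f(x,z_0)-f(x_0,z_0)$, $u=f(x_0,z_0)$, and $c=\xi$. It gives
$\|x(t)-x_0\|\leq(a+\kappa)h(T,\xi)v$. By~\eqref{eq:Rmove}, for $t\in[0,T]$,
\begin{equation}\label{eq:step1}
R(x(t),z_0)\leq qv+\frac{\kappa}{\zeta}(a+\kappa)h(T,\xi)v=\theta v .
\end{equation}
Using~\eqref{eq:Riter} $n$ times, we get $R(x_1,z_1)\leq q\theta v$.

\emph{Step 2: the CT state.} By~\eqref{eq:Rpert} and~\eqref{eq:step1},
$\dot x=\sfF(x)+u$ with $\|u\|\leq\zeta\theta v$. Since $\sfF(0)=0$,
Lemma~\ref{lem:comparison} applies with $w=x$, $p=\sfF(x)$, and $c=-\zeta$.
Hence, for $t\in[0,T]$,
\begin{equation}\label{eq:step2}
\|x(t)\|\leq\e^{-\zeta t}v+(1-\e^{-\zeta t})\,\theta v\leq v .
\end{equation}
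In particular, $\|x_1\|\leq\nu v$ with
$\nu:=\e^{-\zeta T}+(1-\e^{-\zeta T})\theta$.

\emph{Step 3: the DT state.} Using~\eqref{eq:average} $n$ times, we get
\[
|z_1|\leq(1-q)\|x_1\|+q|z_0|\leq\big((1-q)\nu+q\big)v=\lambda v .
\]

Since $\theta<\nu<\lambda<1$, the three steps give
$V(x_1,z_1)\leq\lambda v$. By~\eqref{eq:step2} and induction on $k$, for
$t\in[kT,(k+1)T)$,
\[
\|y(t)\|_\cmp\leq V(y(kT))\leq\lambda^kV(y(0)).
\]
Finally, \eqref{eq:average} gives $|z-\sfG(x,z)|\leq2\|y\|_\cmp$, so
$V(y)\leq K\|y\|_\cmp$. This proves~\eqref{eq:bound}, and GES follows with
$r=K/\lambda$ and $\alpha=-T^{-1}\log\lambda$. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:CBD}}

Let $H:=(1-q)/(C_2(n)+C_1/\zeta)>0$. A finite $T(n)$ solves $h(T(n),\xi)=H$,
and so is positive. If $T(n)=+\infty$, then $\xi<0$ and
$h(T,\xi)<-1/\xi\leq H$ for all $T$. In both cases, $T<T(n)$ implies
$h(T,\xi)<H<(1-q)\zeta/C_1$, which gives~\eqref{eq:theta}.
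\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:variants}}

\emph{(i)} Now $\theta=q+C_1T/\zeta<1$. In the notation of
Section~\ref{sec:proof-main}, let $m:=\max\{v,\max_{[0,T]}\|x(t)\|\}$.
By~\eqref{eq:Lf}, $\|\dot x\|\leq(a+\kappa)m$, so
$\|x(t)-x_0\|\leq(a+\kappa)Tm$. Then~\eqref{eq:Rmove} gives
$R(x(t),z_0)\leq\theta m$, and the argument of Step~2 gives
\[
\|x(t)\|\leq\e^{-\zeta t}v+(1-\e^{-\zeta t})\theta m\leq\max\{v,\theta m\}.
\]
Thus $m\leq\max\{v,\theta m\}$, which forces $m=v$. So
$R(x(t),z_0)\leq\theta v$, and the proof continues as
after~\eqref{eq:step1}.

\emph{(ii)} On a period of length $\tau\leq T$, Steps~1--3 hold with the same
$\theta$, because $h(\tau,\xi)\leq h(T,\xi)$. They multiply $V$ by at most
\[
1-(1-q)(1-\theta)(1-\e^{-\zeta\tau})\leq1-\alpha\tau\leq\e^{-\alpha\tau}.
\]
The first inequality holds because its left side is convex in $\tau$ and
agrees with $1-\alpha\tau$ at $0$ and $T$. For $t\in[t_k,t_{k+1})$, it follows
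that $\|y(t)\|_\cmp\leq\e^{-\alpha t_k}V(y(0))$, and $t_k\geq t-T$.
\hfill$\blacksquare$

\section{Conclusions}\label{sec:conclusions}

For Lipschitz sampled-data loops with a contractive DT map and a strongly
contracting RM, we obtained the stability theorem of~\cite{CBD} from the
one-period decrease of the explicit function~\eqref{eq:V}. The sampling
threshold expresses that the perturbation caused by the residual stays within
the contraction margin of the RM, and the constant $C_2(n)$ is unnecessary.
The conditions are sufficient only. It would be natural to try the same
function in the stochastic setting of~\cite{LBD} and in MPC with hard state
constraints.

\end{document}
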